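\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,mathrsfs,bbm,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{A}
\theoremstyle{definition}\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}\newcommand{\CC}{\mathbb C}\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}\newcommand{\cO}{\mathcal O}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cF}{\mathcal F}\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{|\mathcal M|}\newcommand{\cN}{|\mathcal N|}
\newcommand{\id}{\mathbbm 1}\newcommand{\ii}{\mathrm i}\newcommand{\de}{\mathrm d}
\newcommand{\ket}[1]{|#1\rangle}\newcommand{\bra}[1]{\langle#1|}
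\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}

\title{The quantum state of a trained quantum neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Melchor Hernandez, Girardi, Pastorello and De Palma bounded the distance between the expectation value generated by a trained quantum neural network and a Gaussian process. We ask what training does to the quantum state itself, and we answer in trace norm.
First, we fix a typical initialization. We construct one isometry, independent of the labels and of the training time, that maps the trained states close to coherent states of $n$ bosonic modes, where $n$ is the number of examples. The amplitudes are explicit. They show that at bounded depth the state moves by an amount of order one, although the training is lazy.
Next, we average over the initialization. For circuits that end with two layers of Pauli rotations, the trained state is close to the Gibbs state of an explicit Ising model with couplings of rank at most $2n$. For homogeneous networks this is a Curie--Weiss model, determined by the mean and the variance of the Gaussian process. The proof identifies the joint law of all the trained parameters.
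The bounds are uniform in time and allow the depth to grow with the number $m$ of qubits. At bounded depth they are of order $m^{-1/2}$ up to logarithms, under nondegeneracy conditions, and this exponent is optimal for the first result.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Quantum machine learning seeks to use quantum computers to learn from data \cite{biamonte}. Its most studied models are quantum neural networks. These are circuits whose gates depend on an input $x$ and on a vector $\Theta$ of trainable parameters. Such a circuit prepares a state $\rho(\Theta,x)$ of $m$ qubits, and its prediction $f(\Theta,x)$ is the expectation value of an observable in this state.

We consider supervised learning with the observable $\cO/N(m)$, where $\cO$ is a sum of single-qubit terms and $N(m)$ normalizes the variance of $f$ at initialization. Let $X=(x^{(1)},\dots,x^{(n)})^T$ be the training inputs, $Y\in\R^n$ their labels, and $F(\Theta)=f(\Theta,X)$. The parameters start from a uniformly random point $\Theta_0$ and follow the gradient flow of
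\begin{equation}\label{eq:loss}
\mathcal L(\Theta)=\tfrac12\|F(\Theta)-Y\|^2 .
\end{equation}

Wide classical networks trained in this way behave as linear models, and their outputs form a Gaussian process \cite{jacot,lee,chizat}. Abedi, Beigi and Taghavi \cite{abedi} proved that local quantum circuits of constant depth also train lazily, in the sense that every parameter barely moves. Girardi and De Palma \cite{girardi} obtained the Gaussian process limit of $f(\Theta_t,\cdot)$ for circuits of growing depth. Melchor Hernandez, Girardi, Pastorello and De Palma \cite{source} made this limit quantitative and uniform in time. Later work treats the classical computation of the tangent kernel \cite{ntk} and the lazy training of physics-informed circuits \cite{pinn}. Haar-random circuits generate Gaussian processes by a different mechanism \cite{garcia}.

All these results concern an expectation value. However, what the device produces is a quantum state, and $f(\Theta,x)$ is only one of its $4^m-1$ real coordinates. We therefore ask:
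\begin{quote}
\emph{What is the state of a trained wide quantum neural network?}
\end{quote}
There are two versions of the question. An observer who knows the initialization holds the pure state $\rho(\Theta_t,x)$. An observer who does not know it holds the mixed state $\E\rho(\Theta_t,x)$. Laziness settles neither version. At bounded depth, about $m$ gates each move by about $m^{-1/2}$, and this is exactly the scale at which a many-body state neither stays where it was nor becomes orthogonal to it.

The closest earlier work on this scale is the theory of quantum local asymptotic normality. Gu\c t\u a and Kahn \cite{gutakahn} showed that many copies of a slightly perturbed qubit are equivalent to a displaced Gaussian state. This was extended to pure states of infinite dimension \cite{butucea} and to outputs of quantum Markov chains \cite{kiukas}. These results concern a given identically distributed or stationary model. Here the qubits are entangled by a circuit of arbitrary geometry and growing depth, and the perturbation is random, since gradient flow selects it. Haug and Kim \cite{haug} proposed to approximate the fidelity of a variational circuit by a Gaussian function of the parameters, and Lemma~\ref{lem:overlap} is a rigorous statement of this kind. We know of no earlier limit theorem for the state of a trained wide network, in either version.

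\subsection{Our results}

Let $\cM$ and $\cN$ be the largest sizes of a future and of a past light cone. All our bounds are expressed through
\begin{equation}\label{eq:eps}
\varepsilon\coloneqq\frac{\sqrt m\,\cM^5\cN^5}{N^2(m)} .
\end{equation}
This is at most the square of the factor that governs the bound of \cite{source} for trained networks. It is of order $m^{-1/2}$ at bounded depth, by which we always mean that the depth is $O(1)$ and $N^2(m)$ is of order $m$. The number $n$ of examples is fixed. Let $\K_0$ and $K$ be the covariance at initialization and the analytic neural tangent kernel on the training inputs, and set
\begin{equation}\label{eq:ut}
A_t\coloneqq K^{-1}\big(\id-e^{-tK}\big),\qquad u_t\coloneqq A_t\big(Y-F(\Theta_0)\big).
\end{equation}
The state is governed by a third deterministic $n\times n$ matrix $Q_x\ge0$, introduced in Definition~\ref{def:Q}. We prove the following (see Theorem~\ref{thm:coherent} for the formal statement).

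\begin{thm}[Fixed initialization, informal statement]\label{intro:1}
For most $\Theta_0$ there is an isometry from the $m$ qubits into the Fock space of $n$ modes that maps $\rho(\Theta_t,x)$ close to the coherent state of amplitude $Q_x^{1/2}u_t$, simultaneously for all bounded $Y$ and all $t\in[0,\infty]$. Up to logarithms, the error in trace norm is $O(\varepsilon)$ if $Q_x$ is bounded below, and $O(\varepsilon^{1/4})$ in general.
\end{thm}

The isometry does not depend on $Y$ or $t$. Hence the coherent states reproduce every measurement on the trained network, however nonlocal. As a consequence, the fidelity between the trained and the initial state is close to $\exp(-u_t^TQ_xu_t)$, and at bounded depth it does not tend to one on the training inputs (Corollary~\ref{cor:fidelity}).

The averaged state has a different description. Let $f_k$ be the contribution of qubit $k$ to $N(m)f$. Let $a$ and $b$ be the $m\times n$ matrices
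\begin{equation}\label{eq:ab}
a_{kj}\coloneqq\E\big[f_k(\Theta_0,x)f(\Theta_0,x^{(j)})\big],\qquad
b_{kj}\coloneqq\E\big[\nabla f_k(\Theta_0,x)\cdot\nabla f(\Theta_0,x^{(j)})\big],
\end{equation}
and set
\begin{equation}\label{eq:mC}
\mathsf m_t\coloneqq bA_tY,\qquad
\mathsf C_t\coloneqq\id_m-bA_ta^T-aA_tb^T+bA_t\K_0A_tb^T .
\end{equation}
We prove the following (see Theorem~\ref{thm:gibbs} for the formal statement).

\begin{thm}[Averaged state, informal statement]\label{intro:2}
Let $\cO=\sum_k\sigma^z_k$, and let the circuit end with two layers of rotations about different Pauli axes. Then $\E\rho(\Theta_t,x)$ is close to the state
\begin{equation}\label{eq:omega}
\omega_t\ \propto\sum_{z\in\{\pm1\}^m}\exp\Big(-\tfrac12(z-\mathsf m_t)^T\mathsf C_t^{-1}(z-\mathsf m_t)\Big)\ket z\bra z .
\end{equation}
Up to logarithms, the error in trace norm is $O(\varepsilon)$, uniformly in $t\in[0,\infty]$.
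\end{thm}

Thus the whole measured bit string, and not only its sum, follows a Gaussian density restricted to the hypercube. Since $\mathsf C_t-\id_m$ has rank at most $2n$, the state $\omega_t$ is the Gibbs state of a mean-field Ising model. For homogeneous networks it is the Curie--Weiss model, and then a measurement of $\cO$ extracts all the information that one copy of the averaged state carries about the labels (Corollary~\ref{cor:cw}).

Theorem~\ref{intro:2} rests on a description of all the parameters at once (see Theorem~\ref{thm:param} for the formal statement).

\begin{thm}[Trained parameters, informal statement]\label{intro:3}
The law of $\Theta_t$ is close to an explicit measure whose density depends on $\Theta$ only through $F(\Theta)$ and its Laplacian. The error is measured in the truncated Wasserstein distance of the unnormalized Euclidean norm, and is $O(\varepsilon)$ up to logarithms, uniformly in $t\in[0,\infty]$.
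\end{thm}

The paper is organized as follows. Section~\ref{sec:prelim} fixes the model and the assumptions. Sections~\ref{sec:coh} and \ref{sec:cluster} contain the tools on coherent states and cluster expansions. Section~\ref{sec:main} states the main results. Section~\ref{sec:fixed} proves Theorem~\ref{intro:1}, and Section~\ref{sec:avg} proves Theorems~\ref{intro:3} and \ref{intro:2}. We conclude in Section~\ref{sec:concl}. Appendix~\ref{app} solves an example and proves that the exponent in Theorem~\ref{intro:1} is optimal.

\begin{table}[t]
\caption{Main notation.}
\begin{tabular}{lll}
\toprule
Symbol & Description & Introduced in\\
\midrule
$m$, $L$, $n$ & numbers of qubits, layers and examples & Section~\ref{sub:qnn}\\
$\psi$, $\rho$ & output vector and output state & Section~\ref{sub:qnn}\\
$F$, $J$, $G$ & training outputs, their Jacobian, minus their Laplacian & Section~\ref{sub:qnn}\\
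$D$ & $\cM\cN$ & Section~\ref{sub:cones}\\
$\K_0$, $K$, $K^{(2)}$, $Q_x$ & deterministic kernels on the training inputs & Section~\ref{sub:kernels}\\
$\tau$, $\varepsilon$ & $\sqrt m/N^2(m)$ and $D^5\tau$ & Section~\ref{sub:size}\\
$\cF$, $\ket\alpha$ & Fock space of $n$ modes, coherent state & Section~\ref{sec:coh}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{girardi,source}. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_1$ denotes the trace norm. The product $v\cdot w=v^Tw$ is bilinear, also for complex vectors.

\subsection{Quantum neural networks and their training}\label{sub:qnn}
Let $\mathcal X$ be a finite set of inputs, $m\ge3$, and $\cH=(\CC^2)^{\otimes m}$. The circuit is $U(\Theta,x)=U_L\cdots U_1$, with layers
\[
U_\ell=V_\ell(x)\bigotimes_{k=1}^m e^{-\ii\theta_{[\ell k]}\cG_{[\ell k]}} .
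\]
Here $V_\ell(x)$ consists of one-qubit and two-qubit gates on disjoint qubits, in positions that do not depend on $x$. We write $N=N(m)$ and
\[
\psi(\Theta,x)=U(\Theta,x)\ket{0^m},\quad\rho=\ket\psi\bra\psi,\quad f_k=\tr(\rho\,\cO_k),\quad f=\frac1N\sum_{k=1}^mf_k,\quad\cO=\sum_{k=1}^m\cO_k .
\]
Under A\ref{A1} below, $\rho$ is a function on the torus $\mathscr P=(\R/\pi\mathbb Z)^{Lm}$. We denote its uniform probability measure by $\de\Theta$ and its Euclidean distance by $\dist$, and we lift points to $\R^{Lm}$ when convenient. Let $J(\Theta)$ be the $n\times Lm$ Jacobian of $F$, and let $G=-\Delta F$, where $\Delta$ is the Laplacian in $\Theta$. With unit learning rate, the gradient flow of \eqref{eq:loss} is
\[
\dot\Theta_t=J(\Theta_t)^T\big(Y-F(\Theta_t)\big).
\]
The loss is analytic and $\mathscr P$ is compact, so the limit $\Theta_\infty$ exists by \L ojasiewicz's theorem. As in \cite{source}, $\de^{(1)}_{\rm W}$ is the truncated Wasserstein distance, that is, the infimum of $\E\min\{1,\dist(\Theta,\Theta')\}$ over all couplings.

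\subsection{Light cones}\label{sub:cones}
The past light cone $\mathcal N_k$ is the set of the parameters from whose gate the output qubit $k$ can be reached along wires and gates. The future light cone of the parameter $i$ is $\mathcal M_i=\{k:i\in\mathcal N_k\}$. Their largest cardinalities are $\cN$ and $\cM$, and we set $D\coloneqq\cM\cN$. Since $[\ell k]\in\mathcal N_k$ for all $\ell$,
\[
L\le\cN,\qquad L\cM\le D .
\]
We call two qubits $k,k'$ \emph{adjacent} if $\mathcal N_k\cap\mathcal N_{k'}\ne\emptyset$, and two parameters adjacent if their qubits are. Counting itself, a qubit is adjacent to at most $D$ qubits, and a parameter to at most $LD$ parameters.

\begin{rem}\label{rem:cones}
Let $B$ act on qubit $k$ and let $0\le\ell\le L$. Then $(U_\ell\cdots U_1)^\dagger B\,U_\ell\cdots U_1$ depends only on the parameters in $\mathcal N_k$, and acts only on the qubits $k'$ with $[1k']\in\mathcal N_k$. For nonadjacent qubits, such operators therefore act on disjoint sets of qubits and depend on disjoint sets of parameters.
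\end{rem}

This applies to the operators $\widetilde\cG_{[\ell k]}\coloneqq(U_{\ell-1}\cdots U_1)^\dagger\cG_{[\ell k]}U_{\ell-1}\cdots U_1$. They satisfy
\begin{equation}\label{eq:product}
\psi(\Theta+\zeta,x)=U(\Theta,x)\prod_ie^{-\ii\zeta_i\widetilde\cG_i}\ket{0^m},\qquad\zeta\in\CC^{Lm},
\end{equation}
where the $\widetilde\cG_i$ are evaluated at $(\Theta,x)$ and later layers stand to the left.

\subsection{The kernels}\label{sub:kernels}
For uniform $\Theta$ let
\[
\K_0(x,x')=\E[f(\Theta,x)f(\Theta,x')],\qquad K(x,x')=\E[\nabla f(\Theta,x)\cdot\nabla f(\Theta,x')].
\]
Without arguments, $\K_0$ and $K$ are the $n\times n$ matrices on the training inputs. Thus $K=\E\hat K_\Theta$, where $\hat K_\Theta=JJ^T$. We also set $(\hat K^{(2)}_\Theta)_{jj'}=\tr(\nabla^2F_j\nabla^2F_{j'})$ and $K^{(2)}=\E\hat K_\Theta^{(2)}$. Integration by parts gives
\begin{equation}\label{eq:ibp}
K=\E[FG^T],\qquad K^{(2)}=\E[GG^T].
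\end{equation}
The Gaussian process of \cite{girardi,source} has mean and variance
\begin{equation}\label{eq:gp}
\begin{aligned}
\mu_t(x)&=K(x,X^T)A_tY,\\
\K_t(x,x)&=\K_0(x,x)-2K(x,X^T)A_t\K_0(X,x)+K(x,X^T)A_t\K_0A_tK(X,x).
\end{aligned}
\end{equation}
The quantum geometric tensor \cite{provost} is the positive semidefinite matrix
\begin{equation}\label{eq:qgt}
g_{ii'}(\Theta,x)=\bra{\partial_i\psi}(\id-\rho)\ket{\partial_{i'}\psi}
=\langle\widetilde\cG_i\widetilde\cG_{i'}\rangle-\langle\widetilde\cG_i\rangle\langle\widetilde\cG_{i'}\rangle ,
\end{equation}
where $\langle\cdot\rangle$ is the expectation value in $\ket{0^m}$.

\begin{defn}\label{def:Q}
The \emph{geometric kernel} at the input $x$ is $Q_x\coloneqq\E\hat Q_{\Theta,x}$, where $\hat Q_{\Theta,x}\coloneqq J(\Theta)\,g(\Theta,x)\,J(\Theta)^T$.
\end{defn}

\subsection{Assumptions on architecture and initialization}
The first three assumptions hold throughout.

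\begin{ass}\label{A1}
Each $\cO_k$ is a traceless observable on qubit $k$ with $\|\cO_k\|\le1$, and $\cG_i=\cG_i^\dagger=\cG_i^{-1}$.
\end{ass}
\begin{ass}\label{A2}
$\Theta_0$ is uniform on $\mathscr P$, $\E f_k(\Theta_0,x)=0$ for all $k$ and $x$, and $\max_x\K_0(x,x)=1$.
\end{ass}
\begin{ass}\label{A3}
$\K_0\ge\lambda\id$ for some $\lambda>0$.
\end{ass}

By \eqref{eq:spectral} below, $\K_0$ is invertible exactly when $K$ is, which is the condition imposed in \cite{source}. For the averaged state we use one of the following standard ways of enforcing $\E f_k=0$. The second implies the first.

\begin{ass}\label{A4}
$\cO_k=\sigma^z_k$. On every qubit the circuit ends with a parametrized rotation whose generator anticommutes with $\sigma^z$, possibly followed by a parametrized rotation generated by $\sigma^z$.
\end{ass}
\begin{ass}\label{A5}
$\cO_k=\sigma^z_k$, $V_{L-1}=V_L=\id$, and the last two generators on each qubit are two different Pauli matrices.
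\end{ass}

The letters $C$ and $c$, and the symbol $O(\cdot)$, stand for positive constants that depend only on $n$ and $\lambda$. In the results on the averaged state and on the law of the parameters they may also depend on an upper bound for $\|Y\|$. They never depend on $t$, on $x$ or on the circuit.

\subsection{The size of the error parameter}\label{sub:size}
Each $f_k$ is a trigonometric polynomial in at most $\cN$ parameters, with frequencies $0,\pm2$ in each of them and with no constant term. Its Fourier modes are therefore eigenfunctions of $-\Delta$ with eigenvalues in $[4,4\cN]$, a fact already used in \cite{girardi}. By \eqref{eq:ibp},
\begin{equation}\label{eq:spectral}
4\lambda\id\le4\K_0\le K\le4\cN\K_0\le4n\cN\id,\qquad K^{(2)}\le4\cN K .
\end{equation}
A given mode occurs in at most $\cM$ of the $f_k$. The Cauchy--Schwarz inequality and Parseval's identity then give $N^2\le m\cM$. With $\tau\coloneqq\sqrt m/N^2$, so that $\varepsilon=D^5\tau$, we obtain
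\begin{equation}\label{eq:tau}
\frac1N\le\sqrt{\cM}\,\tau,\qquad D\tau\ge\frac1{\sqrt m}.
\end{equation}
The bound of \cite[Theorem 5.2]{source} is proportional, up to a logarithm, to $\varepsilon_0=L^2m^{9/4}\cM^{11/2}\cN^{9/2}/N^5$, and
\[
\varepsilon_0^2\ge\tau\,(m/N^2)^4\cM^{11}\cN^9\ge\varepsilon .
\]
In particular, $\varepsilon$ decays polynomially for the circuits of logarithmic depth discussed in \cite[Section 2.7]{source}.

\section{Some relevant facts about coherent states}\label{sec:coh}

Let $\cF$ be the Fock space of $n$ bosonic modes, and let $\de\alpha$ be the Lebesgue measure on $\CC^n$ divided by $\pi^n$. The coherent states $\ket\alpha\in\cF$, $\alpha\in\CC^n$, satisfy \cite{bargmann}
\[
\langle\alpha|\beta\rangle=e^{\alpha^\dagger\beta-\|\alpha\|^2/2-\|\beta\|^2/2},\qquad
|\langle\alpha|\beta\rangle|=e^{-\|\alpha-\beta\|^2/2},\qquad\int\ket\alpha\bra\alpha\,\de\alpha=\id ,
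\]
and $e^{\|\alpha\|^2/2}\ket\alpha$ is holomorphic in $\alpha$. Passing from approximate inner products to approximate vectors usually costs a square root. The next lemma avoids this loss for holomorphic families.

\begin{lem}\label{lem:bargmann}
Let $\Phi$ be a holomorphic map from $\CC^n$ to a Hilbert space, and let $\phi(\alpha)=e^{-\|\alpha\|^2/2}\Phi(\alpha)$. Let $\Omega\subset\CC^n$ be bounded and open, let $\delta\le1$, and suppose that
\[
\big|\langle\phi(\alpha)|\phi(\beta)\rangle-\langle\alpha|\beta\rangle\big|\le\delta\,|\langle\alpha|\beta\rangle|\qquad\forall\,\alpha,\beta\in\Omega .
\]
Then $T=\int_\Omega\ket\alpha\bra{\phi(\alpha)}\,\de\alpha$ satisfies $\|T\|^2\le2^{n+1}$. If $\Omega$ contains the ball of center $\beta$ and radius $2R$, then
\[
\big\|T\phi(\beta)-\ket\beta\big\|\le\delta+Ce^{-R^2},\qquad\big\|T^\dagger\ket\beta-\phi(\beta)\big\|\le Ce^{-R^2}.
\]
\end{lem}

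\begin{proof}
The map $T_1:\xi\mapsto\int\xi(\alpha)\ket\alpha\,\de\alpha$ is a contraction from $L^2(\de\alpha)$ to $\cF$, since its adjoint is an isometry. Let $T_2\xi=\int_\Omega\xi(\alpha)\phi(\alpha)\,\de\alpha$. The kernel of $T_2^\dagger T_2$ is bounded by $2e^{-\|\alpha-\beta\|^2/2}$, so $\|T_2\|^2\le2^{n+1}$ by Schur's test. Since $T=T_1T_2^\dagger$, the first claim follows.

Next, $T\phi(\beta)-\ket\beta=T_1\xi$ with $\xi(\alpha)=1_\Omega(\alpha)\langle\phi(\alpha)|\phi(\beta)\rangle-\langle\alpha|\beta\rangle$. The $L^2$ norm of $\xi$ is at most $\delta$ on $\Omega$, and at most $Ce^{-R^2}$ outside $\Omega$.

Finally,
\[
T^\dagger\ket\beta=\int_\Omega\langle\alpha|\beta\rangle\,\phi(\alpha)\,\de\alpha
=\int_\Omega e^{-\|\alpha-\beta\|^2}\Big[e^{\|\beta\|^2/2-\beta^\dagger\alpha}\,\Phi(\alpha)\Big]\de\alpha .
\]
The bracket is holomorphic in $\alpha$ and equals $\phi(\beta)$ at $\alpha=\beta$. By the mean value property, the ball contributes $(1-O(e^{-R^2}))\phi(\beta)$. The rest of $\Omega$ contributes $O(e^{-R^2})$, because $\|\phi\|^2\le2$ on $\Omega$.
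\end{proof}

\section{The cluster expansion}\label{sec:cluster}

We need Gaussian approximations with a small relative error at complex arguments. We take them from the following theorem of Koteck\'y and Preiss \cite{kp}. Related zero-freeness arguments for shallow circuits appear in \cite{bgm,mann}.

\begin{thm}[{\cite[Theorem 1]{ueltschi}}]\label{thm:kp}
Consider a countable set of polymers with a reflexive and symmetric incompatibility relation, complex weights $W(\gamma)$, and numbers $s(\gamma)\ge0$. Suppose that $\sum_\gamma|W(\gamma)|e^{s(\gamma)}<\infty$, and that for every $\gamma$ the sum of $|W(\gamma')|e^{s(\gamma')}$ over the $\gamma'$ incompatible with $\gamma$ is at most $s(\gamma)$. Then the sum of $\prod W(\gamma)$ over all finite sets of pairwise compatible polymers equals
\[
\exp\sum_{r\ge1}\sum_{\gamma_1,\dots,\gamma_r}\mathsf u(\gamma_1,\dots,\gamma_r)W(\gamma_1)\cdots W(\gamma_r),
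\]
where the Ursell coefficients $\mathsf u$ depend only on the relation. Moreover, for every $\gamma_1$,
\[
\sum_{r\ge1}r\sum_{\gamma_2,\dots,\gamma_r}|\mathsf u(\gamma_1,\dots,\gamma_r)W(\gamma_2)\cdots W(\gamma_r)|\le e^{s(\gamma_1)} .
\]
\end{thm}

\begin{lem}\label{lem:cluster}
Let $I$ be a finite set with a reflexive and symmetric adjacency relation, in which each element is adjacent to at most $d$ elements. Let $(M_\alpha)_{\alpha\in\mathbb N^I}$ be complex numbers with $M_0=1$ and $|M_\alpha|\le1$. Suppose that $M_{\alpha+\alpha'}=M_\alpha M_{\alpha'}$ whenever no element of the support of $\alpha$ is adjacent to the support of $\alpha'$. Then there are coefficients $c_\alpha$ such that, for $\|\zeta\|_\infty\le1/(30d)$ and every integer $p\ge1$,
\[
\sum_\alpha M_\alpha\frac{\zeta^\alpha}{\alpha!}=\exp\sum_{\alpha\ne0}c_\alpha\zeta^\alpha,\qquad
\sum_{|\alpha|\ge p}|c_\alpha\zeta^\alpha|\le30^p\,d^{p-1}\sum_{i\in I}|\zeta_i|^p .
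\]
\end{lem}

\begin{proof}
The polymers are the nonzero multi-indices with connected support. Two of them are incompatible if their supports contain adjacent elements. Let $s(\gamma)$ be the size of the support and $W(\gamma)=M_\gamma\zeta^\gamma/\gamma!$. Splitting $\alpha$ into connected components identifies the series on the left with the sum in Theorem~\ref{thm:kp}.

Let $\beta=1/(30d)$. At most $(ed)^{s-1}$ connected sets of size $s$ contain a given $i$. Hence
\[
\sum_{\gamma:\,\gamma_i>0}\frac{\beta^{|\gamma|}}{\gamma!}e^{s(\gamma)}\le\sum_{s\ge1}(ed)^{s-1}\big(e(e^\beta-1)\big)^s\le4e\beta\le\frac1d .
\]
A polymer incompatible with $\gamma$ contains one of at most $d\,s(\gamma)$ elements, so the theorem applies. Collecting monomials defines the $c_\alpha$, and the last assertion of the theorem gives $\sum_{\alpha:\,\alpha_i>0}|c_\alpha|\beta^{|\alpha|}\le1/d$. If $|\alpha|\ge p$ and $i$ maximizes $|\zeta_i|$ on the support of $\alpha$, then $|\zeta^\alpha|\le(|\zeta_i|/\beta)^p\beta^{|\alpha|}$. Summing over $\alpha$ and $i$ concludes the proof.
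\end{proof}

\section{Main results}\label{sec:main}

\begin{thm}[Fixed initialization, formal statement]\label{thm:coherent}
Suppose that A\ref{A1}--A\ref{A3} hold. Let $x\in\mathcal X$, $R\ge\sqrt{\log m}$ and $q=\min\{1,\lambda_{\min}(Q_x)\}$. With probability at least $1-e^{-R^2}$ over $\Theta_0$, there is an isometry $\cV:\cH\to\cF$ with the following property. For every $Y\in\R^n$ with $\|Y-F(\Theta_0)\|\le R$ and every $t\in[0,\infty]$,
\begin{equation}\label{eq:main1}
\Big\|\cV\rho(\Theta_t,x)\cV^\dagger-\ket{Q_x^{1/2}u_t}\bra{Q_x^{1/2}u_t}\Big\|_1\le\delta_x\coloneqq CR^3\min\Big\{\frac{\varepsilon}{q^{3/2}},\ \varepsilon^{1/4}\Big\}.
\end{equation}
\end{thm}
\begin{proof}See Section~\ref{sec:fixed}.\end{proof}

\begin{rem}
Since $\E\|F(\Theta_0)\|^2\le n$, any fixed $Y$ is covered with probability tending to one. The amplitude is an affine function of $F(\Theta_0)$, which is asymptotically Gaussian in the regime of \cite[Theorem 5.1]{source}.

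The squared trace distance between pure states is subadditive under tensor products. Hence $r$ runs of the network, at any training times, are jointly described by coherent states up to an error $\sqrt r\,\delta_x$. Several inputs are handled by a union bound. At bounded depth, with $q$ bounded below and $R=\sqrt{\log m}$, this covers all experiments with $r=o(m/\log^3m)$ runs.
\end{rem}

Let $v(x)$ be the average over $\Theta_0$ of the quantum variance of $\cO/N$ in $\rho(\Theta_0,x)$. By Remark~\ref{rem:cones}, $v(x)\le mD/N^2$.

\begin{cor}[The state is not lazy]\label{cor:fidelity}
In Theorem~\ref{thm:coherent}, let $\rho,\rho'$ be the states obtained from two admissible choices of $(Y,t)$, and let $u,u'$ be the corresponding vectors \eqref{eq:ut}. Then
\begin{equation}\label{eq:fid}
\big|\tr(\rho\rho')-e^{-(u-u')^TQ_x(u-u')}\big|\le2\delta_x .
\end{equation}
If $x$ is a training input with label $y$, then
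\[
\tr\big[\rho(\Theta_\infty,x)\rho(\Theta_0,x)\big]\le\exp\Big(-\frac{(y-f(\Theta_0,x))^2}{4v(x)}\Big)+2\delta_x .
\]
\end{cor}
\begin{proof}
Isometries preserve overlaps, which gives \eqref{eq:fid}. For a fixed $u\in\R^n$, let $\dot\psi$ be the derivative of $\psi$ in the direction $J^Tu$. Then
\[
\nabla f(\Theta,x)\cdot J^Tu=\frac2N\operatorname{Re}\bra\psi\cO(\id-\rho)\ket{\dot\psi},\qquad\|(\id-\rho)\dot\psi\|^2=u^T\hat Q_{\Theta,x}u .
\]
Averaging and using the Cauchy--Schwarz inequality, we get $(K(x,X^T)u)^2\le4v(x)\,u^TQ_xu$ for all $u\in\R^n$. At a training input, $K(x,X^T)u_\infty=y-f(\Theta_0,x)$.
\end{proof}

\begin{thm}[Averaged state, formal statement]\label{thm:gibbs}
Suppose that A\ref{A1}--A\ref{A4} hold. Let $x\in\mathcal X$, $Y\in\R^n$ and $t\in[0,\infty]$. Then $\mathsf C_t$ is positive definite, and the state $\omega_t$ in \eqref{eq:omega} satisfies
\begin{equation}\label{eq:main2}
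\sum_{z\in\{\pm1\}^m}\big|\bra z\,\E\rho(\Theta_t,x)-\omega_t\,\ket z\big|\le C\varepsilon\,(\log m)^{n/2+1}.
\end{equation}
If A\ref{A5} holds, the same bound holds for $\|\E\rho(\Theta_t,x)-\omega_t\|_1$.
\end{thm}
\begin{proof}See Section~\ref{sec:avg}.\end{proof}

We call the network \emph{homogeneous} at $x$ if $a_{kj}$ and $b_{kj}$ do not depend on $k$. This holds if the circuits for $x$ and for the training inputs are invariant under one transitive group of permutations of the qubits.

\begin{cor}[Curie--Weiss state]\label{cor:cw}
Under A\ref{A5}, if the network is homogeneous at $x$, then
\begin{equation}\label{eq:cw}
\omega_t\ \propto\ \exp\left(\frac{(\cO/N)^2}{2\,(v(x)+\K_0(x,x))}-\frac{(\cO/N-\mu_t(x))^2}{2\,(v(x)+\K_t(x,x))}\right).
\end{equation}
Let $\mathcal R$ be the channel that measures $\cO$ and prepares the maximally mixed state on the observed eigenspace. Then $\mathcal R$ changes $\E\rho(\Theta_t,x)$ by at most $C\varepsilon(\log m)^{n/2+1}$ in trace norm.
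\end{cor}
\begin{proof}
At initialization the averaged outcome $z$ is uniform (Lemma~\ref{lem:gauge}), so $v(x)+\K_0(x,x)=m/N^2$. Let $e=m^{-1/2}(1,\dots,1)^T$. Summing \eqref{eq:ab} over $k$ shows that $a=\frac N{\sqrt m}e\,\K_0(x,X^T)$ and $b=\frac N{\sqrt m}e\,K(x,X^T)$. By \eqref{eq:mC} and \eqref{eq:gp},
\[
\mathsf m_t=\frac N{\sqrt m}\mu_t(x)\,e,\qquad\mathsf C_t=\id_m-ee^T+\frac{N^2}m\big(v(x)+\K_t(x,x)\big)ee^T .
\]
Since $\|z\|^2=m$ on the hypercube, \eqref{eq:cw} follows. Finally, $\mathcal R$ is a contraction that fixes every function of $\cO$.
\end{proof}

For the last statement, fix an even probability density $\varphi$ on $\R^n$ with finite first moment, whose Fourier transform $\hat\varphi$ vanishes outside the unit ball. Let $\varphi_h(\cdot)=h^{-n}\varphi(\cdot/h)$. For a sufficiently large constant $C_0$ set
\begin{equation}\label{eq:Rh}
R=C_0\sqrt{\log m},\qquad h=D^2\tau R .
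\end{equation}
For $\Theta\in\mathscr P$ and $y$ in the ball $B_R=\{y\in\R^n:\|y\|\le R\}$, define
\begin{equation}\label{eq:pt}
p_t(\Theta,y)\coloneqq\varphi_h\big(F(\Theta)+e^{-tK}y-Y\big)\exp\Big(u\cdot G(\Theta)-\tfrac12u^TK^{(2)}u\Big),\qquad u=A_ty .
\end{equation}

\begin{thm}[Trained parameters, formal statement]\label{thm:param}
Suppose that A\ref{A1}--A\ref{A4} hold. Let $\pi_t$ be the probability measure on $\mathscr P$ with density proportional to $\int_{B_R}p_t(\Theta,y)\,\de y$. Then, for every $t\in[0,\infty]$,
\[
\de_{\rm W}^{(1)}(\Theta_t,\pi_t)\le C\,\frac\varepsilon D\,(\log m)^{n/2+1}.
\]
\end{thm}
\begin{proof}See Section~\ref{sub:param}.\end{proof}

\begin{rem}
The variable $y$ plays the role of the initial residual. At $t=\infty$ the first factor of \eqref{eq:pt} is $\varphi_h(F(\Theta)-Y)$, which is proportional to the Bayesian posterior for the uniform prior and almost noiseless labels. Gradient flow therefore approximately samples this posterior, reweighted by a function of the Laplacian of the training outputs.
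\end{rem}

\section{Convergence at fixed initialization}\label{sec:fixed}

In this section we prove Theorem~\ref{thm:coherent}.

\subsection{A priori estimates}
The form of $f_k$ gives $\partial_if_k(\Theta)=f_k(\Theta+\frac\pi4e_i)-f_k(\Theta-\frac\pi4e_i)$. Hence its derivatives of order $r$ are bounded by $2^r$. Counting light cones, for every $i$,
\begin{equation}\label{eq:der}
|\partial_if|\le\frac{2\cM}N,\quad|\partial_i\partial_{i'}f|\le\frac{4\cM}N,\quad
\sum_{i'}|\partial_i\partial_{i'}f|\le\frac{4D}N,\quad\sum_{i',i''}|\partial_i\partial_{i'}\partial_{i''}f|\le\frac{8D\cN}N .
\end{equation}
In particular, by \eqref{eq:tau},
\begin{equation}\label{eq:hess}
\|\nabla^2f\|\le\frac{4D}N\le\frac{4D^2\tau}{\sqrt{\cN}} .
\end{equation}
By \eqref{eq:qgt} and Remark~\ref{rem:cones}, $|g_{ii'}|\le1$, and $g_{ii'}=0$ unless $i$ and $i'$ are adjacent. So $\|g\|\le LD\le D^2$. The derivative of $\rho$ in a real direction $\zeta$ has trace norm $2\sqrt{\zeta^Tg\zeta}$. Therefore
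\begin{equation}\label{eq:lip}
\|\rho(\Theta,x)-\rho(\Theta',x)\|_1\le2D\min\{1,\dist(\Theta,\Theta')\}.
\end{equation}

\begin{lem}\label{lem:conc}
Let $R\ge1$. With probability at least $1-e^{-\cN R^2}$ over a uniform $\Theta$,
\[
\|\hat K_\Theta-K\|\le CD^2\tau R,\qquad\|\hat K^{(2)}_\Theta-K^{(2)}\|\le CD^3\tau R,\qquad\|\hat Q_{\Theta,x}-Q_x\|\le CD^4\tau R .
\]
\end{lem}

\begin{proof}
We use bounded differences, as \cite{abedi,girardi} do for $\hat K$. By \eqref{eq:der}, a partial derivative of an entry of $\hat K$ is at most $16\cM D/N^2$, and one of $\hat K^{(2)}$ is at most $64D^2/N^2$.

For a fixed $l$, we have $\|\partial_l\widetilde\cG_i\|\le2$, and this operator vanishes for all but at most $L\cM$ indices $i$. Hence $\sum_{i,i'}|\partial_lg_{ii'}|\le4L\cM\cdot LD$. A partial derivative of an entry of $\hat Q$ is thus at most
\[
2\cdot\frac{4D}N\cdot LD\cdot\frac{2\cM}N+\frac{4\cM^2}{N^2}\cdot4L^2\cM D\le\frac{32\cM D^3}{N^2}.
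\]
By McDiarmid's inequality \cite{mcdiarmid}, a real function on $\mathscr P$ with partial derivatives bounded by $\beta$ deviates from its mean by more than $\pi\beta\sqrt{Lm}\,s$ with probability at most $2e^{-2s^2}$. We take $s=C\sqrt{\cN}R$, use $\sqrt{L\cN}\le\cN$, and apply a union bound to the real and imaginary parts of the entries.
\end{proof}

\subsection{Lazy training in the Euclidean norm}
In view of \eqref{eq:lip}, we need to control the parameters in the Euclidean norm, rather than one at a time as in \cite[Theorem 7.1]{source}. We combine the Hessian bound \eqref{eq:hess}, in the manner of \cite{liu}, with the path length argument of \cite{oymak}.

Let $R\ge1$ and $D^2\tau R\le\kappa\le1$. Suppose that $\|\hat K_\Theta-K\|\le\kappa$ and $\|\Theta'-\Theta\|\le CR$. Then \eqref{eq:spectral}, \eqref{eq:hess} and $0\le A_t\le K^{-1}$ give
\begin{equation}\label{eq:ball}
\|J(\Theta')-J(\Theta)\|\le\frac{C\kappa}{\sqrt{\cN}},\quad\|J(\Theta')\|\le C\sqrt{\cN},\quad\|\hat K_{\Theta'}-K\|\le C\kappa,\quad\|J(\Theta')^TA_t\|\le C .
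\end{equation}

\begin{lem}\label{lem:lazy}
Let $R\ge1$ and $D^2\tau R\le\kappa\le c$. If $\|\hat K_{\Theta_0}-K\|\le\kappa$ and $\|Y-F(\Theta_0)\|\le R$, then for all $t\in[0,\infty]$
\[
\big\|\Theta_t-\Theta_0-J(\Theta_0)^Tu_t\big\|\le C\sqrt{\cN}\,\kappa R .
\]
\end{lem}

\begin{proof}
Let $r_t=Y-F(\Theta_t)$, so that $\dot r_t=-\hat K_{\Theta_t}r_t$. By \eqref{eq:ball} and $K\ge4\lambda\id$, we have $\hat K\ge\lambda\id$ on the ball of center $\Theta_0$ and radius $2R/\sqrt\lambda$. While the flow is in this ball and $r_t\ne0$,
\[
\|r_t\|\le Re^{-\lambda t},\qquad-\frac{\de}{\de t}\|r_t\|=\frac{\|J(\Theta_t)^Tr_t\|^2}{\|r_t\|}\ge\sqrt\lambda\,\|\dot\Theta_t\| .
\]
The trajectory thus has length at most $R/\sqrt\lambda$ and never leaves the ball. Let $\tilde u_t=\int_0^tr_s\,\de s$. By \eqref{eq:ball},
\[
\Theta_t-\Theta_0=J(\Theta_0)^T\tilde u_t+O(\kappa R),\qquad
\frac{\de\tilde u_t}{\de t}=r_0-\int_0^t\hat K_{\Theta_s}r_s\,\de s=r_0-K\tilde u_t+O(\kappa R).
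\]
Since $\dot u_t=r_0-Ku_t$ and $u_0=0$, Duhamel's formula gives $\|\tilde u_t-u_t\|\le C\kappa R$. The claim follows from $\|J(\Theta_0)\|\le C\sqrt{\cN}$.
\end{proof}

\subsection{The overlaps of the perturbed states}

\begin{lem}\label{lem:overlap}
Let $\Theta_0$ satisfy the bounds of Lemma~\ref{lem:conc}, and let $J=J(\Theta_0)$. There is a polynomial $\chi$ on $\CC^n$ such that the holomorphic map $\Phi(w)=e^{-\chi(w)}\psi(\Theta_0+J^Tw,x)$ has the following property. If $r\ge R$ and $\varepsilon r^3\le c$, then
\[
\langle\Phi(w)|\Phi(w')\rangle=\exp\big(w^\dagger Q_xw'+O(\varepsilon r^3)\big)\qquad\text{for }\|w\|,\|w'\|\le r .
\]
\end{lem}

\begin{proof}
By \eqref{eq:product}, $\langle\psi(\Theta_0+J^Tw,x)|\psi(\Theta_0+J^Tw',x)\rangle$ is the expectation value in $\ket{0^m}$ of an ordered product of $2Lm$ factors $e^{\zeta_i\widetilde\cG_i}$. Each parameter occurs twice, and $\zeta=(\ii J^T\bar w,-\ii J^Tw')$. Expanding the exponentials gives a series as in Lemma~\ref{lem:cluster}, with $M_\alpha=\langle\prod_i\widetilde\cG_i^{\,\alpha_i}\rangle$ in the same order and $d=2LD$. The factorization holds by Remark~\ref{rem:cones}, because $\ket{0^m}$ is a product state. By \eqref{eq:der} and \eqref{eq:ball},
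\[
\|\zeta\|_\infty\le\frac{C\cM r}N\le\frac1{60LD},\qquad\|\zeta\|^2\le C\cN r^2 .
\]
The terms of degree at least three in the logarithm of the overlap therefore add up to at most
\[
C(LD)^2\|\zeta\|_\infty\|\zeta\|^2\le\frac{CL^2D^3r^3}N\le C\varepsilon r^3 .
\]
Let $\chi(w')$ be the sum of the terms of degree one and two that involve only $w'$. By the Hermitian symmetry of the overlap, those that involve only $\bar w$ add up to $\overline{\chi(w)}$. By \eqref{eq:qgt}, the mixed quadratic term is $w^\dagger JgJ^Tw'=w^\dagger\hat Q_{\Theta_0,x}w'$. Replacing $\hat Q_{\Theta_0,x}$ with $Q_x$ costs $CD^4\tau Rr^2$.
\end{proof}

\subsection{The construction of the isometry}

\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
Fix $\Theta_0$ in the event of Lemma~\ref{lem:conc}. Let $s\ge0$ be such that $q_s\coloneqq\min\{1,\lambda_{\min}(Q_x)+s^2\}>0$. We construct an isometry with error $C\delta$, where
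\[
\delta\coloneqq\varepsilon R^3q_s^{-3/2}+sR .
\]
The choices $s=0$ and $s=\varepsilon^{1/4}$ then give \eqref{eq:main1}. We may assume $\delta\le c$, since otherwise any isometry will do.

Let $B=(Q_x+s^2\id)^{1/2}$. To handle a singular $Q_x$ we add $n$ auxiliary modes. For $\alpha=Bw$ we define
\[
\phi(\alpha)=e^{-w^\dagger Q_xw/2}\,\Phi(w)\otimes\ket{sw}\in\cH\otimes\cF .
\]
Then $e^{\|\alpha\|^2/2}\phi(\alpha)$ is holomorphic. Let $r=(3+1/\lambda)R/\sqrt{q_s}$ and $\Omega=\{Bw:\|w\|<r\}$. By Lemma~\ref{lem:overlap},
\[
\langle\phi(\alpha)|\phi(\beta)\rangle=\langle\alpha|\beta\rangle\big(1+O(\delta)\big)\qquad\forall\,\alpha,\beta\in\Omega .
\]
Let $T$ be the operator of Lemma~\ref{lem:bargmann}, and define $T_0:\cH\to\cF$ by $T_0\psi=T(\psi\otimes\ket0)$.

Let $u\in\R^n$ with $\|u\|\le R/\lambda$. Then $\Omega$ contains the ball of center $Bu$ and radius $2R$. The vector $\phi(Bu)$ has norm $1+O(\delta)$ and is proportional to $\psi(\Theta_0+J^Tu,x)\otimes\ket{su}$. So there is a unit vector $\psi_u$, equal to $\psi(\Theta_0+J^Tu,x)$ up to a phase, with
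\[
\|\phi(Bu)-\psi_u\otimes\ket0\|\le C\delta .
\]
The matrices $B$ and $Q_x^{1/2}$ commute and differ by at most $s$ in norm. Hence $\langle Bu|Q_x^{1/2}u\rangle$ is positive, and $\|\ket{Bu}-\ket{Q_x^{1/2}u}\|\le s\|u\|$. Moreover $e^{-R^2}\le1/m\le\varepsilon$ by \eqref{eq:tau}. Lemma~\ref{lem:bargmann} now yields
\[
\|T_0\|\le C,\qquad\big\|T_0\psi_u-\ket{Q_x^{1/2}u}\big\|\le C\delta,\qquad\big\|T_0^\dagger\ket{Q_x^{1/2}u}-\psi_u\big\|\le C\delta ,
\]
and therefore $\|(T_0^\dagger T_0-\id)\psi_u\|\le C\delta$.

Since $\cH$ has finite dimension and $\cF$ has infinite dimension, we can write $T_0=\cV|T_0|$ with an isometry $\cV$. It does not depend on $u$. From $|\mu-1|\le|\mu^2-1|$ for $\mu\ge0$ we get
\[
\|\cV\psi_u-T_0\psi_u\|=\|(\id-|T_0|)\psi_u\|\le\|(\id-T_0^\dagger T_0)\psi_u\|\le C\delta .
\]
Thus $\|\cV\psi_u-\ket{Q_x^{1/2}u}\|\le C\delta$ for all such $u$. In particular this holds for $u=u_t$, whenever $\|Y-F(\Theta_0)\|\le R$. Finally, Lemma~\ref{lem:lazy} with $\kappa=CD^2\tau R$, together with \eqref{eq:lip}, gives
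\[
\|\rho(\Theta_t,x)-\rho(\Theta_0+J^Tu_t,x)\|_1\le CD^{7/2}\tau R^2\le C\delta .\qedhere
\]
\end{proof}

\section{Convergence of the averaged state}\label{sec:avg}

In this section we assume A\ref{A4}, fix $x$, $Y$ and $t$, and take $R$ and $h$ from \eqref{eq:Rh}. We write $\gamma_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. The constant $C_0$ is chosen so that $R\ge1$ and
\begin{equation}\label{eq:tail}
\int_{\|y\|>R}\gamma_{\K_0}(y-Y)\,\de y\le\frac1m .
\end{equation}
We may assume that
\[
\varepsilon_1\coloneqq D^4\tau R^{n+2}\le c ,
\]
since otherwise Theorems~\ref{thm:gibbs} and \ref{thm:param} give trivial bounds. By \eqref{eq:tau}, $m$ and $R$ are then larger than any prescribed constant. We always write $u=A_ty$. By \eqref{eq:ut} and \eqref{eq:spectral},
\begin{equation}\label{eq:u}
Ku+e^{-tK}y=y,\qquad\|u\|\le C\|y\|,\qquad u^TK^{(2)}u\le C\cN\|y\|^2 .
\end{equation}

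\subsection{A gauge symmetry}
Let $\Theta$ be uniform, and let $z\in\{\pm1\}^m$ be the outcome of measuring all the $\sigma^z_k$ in $\rho(\Theta,x)$. Define
\[
S_k=\frac1N\begin{pmatrix}f_k(\Theta,X)\\-\Delta f_k(\Theta,X)\end{pmatrix}\in\R^{2n},\qquad
S=\sum_kS_k=\begin{pmatrix}F\\G\end{pmatrix},\qquad\widetilde S_k=z_kS_k ,
\]
and the matrices
\[
\Sigma=\E[SS^T]=\begin{pmatrix}\K_0&K\\K&K^{(2)}\end{pmatrix},\qquad
\bar\Sigma=\Sigma-\begin{pmatrix}a^Ta&a^Tb\\b^Ta&b^Tb\end{pmatrix},\qquad\bar\K=\K_0-a^Ta .
\]
In general, conditioning on a measurement outcome creates long-range correlations. The next lemma shows that it does not do so for the $S_k$. The change of variables is the gauge transformation familiar from spin glasses \cite{nishimori}.

\begin{lem}\label{lem:gauge}
The following statements hold.
\begin{enumerate}
\item $z$ is uniform and independent of $(\widetilde S_k)_{k\le m}$.
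\item If no qubit of $I$ is adjacent to a qubit of $I'$, then $(\widetilde S_k)_{k\in I}$ and $(\widetilde S_k)_{k\in I'}$ are independent.
\item $\E\widetilde S_k^T$ is the $k$-th row of $(a\ \,b)$, and $\sum_k\operatorname{Cov}(\widetilde S_k)=\bar\Sigma\ge\Sigma/2$. In particular $\bar\K\ge\K_0/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Add $\pi/2$ to the angle of the anticommuting rotation on qubit $k$ in A\ref{A4}. This multiplies the gate by its generator, up to a phase, and so flips the $k$-th bit of the outcome for every input. It therefore changes the sign of $S_k$ and fixes the other $S_l$. Performing this shift together with the flip of $z_k$ preserves the law of $(\Theta,z)$ and fixes every $\widetilde S_l$. This proves (1).

By Remark~\ref{rem:cones}, the outcomes on $I$ and on $I'$ are independent given $\Theta$. Their conditional laws, and the corresponding vectors $S_k$, depend on two disjoint sets of parameters. This proves (2).

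The shifts also give $\E[f_k(\Theta,x)S_l]=0$ and $\E[S_kS_l^T]=0$ for $l\ne k$. Hence $\E\widetilde S_k=\E[f_k(\Theta,x)S]$, which is the stated row after an integration by parts. Moreover $\sum_k\E[\widetilde S_k\widetilde S_k^T]=\Sigma$. As a function of the shifted angle, $f_k$ is a sinusoid with mean zero and amplitude at most one, so $\E f_k^2\le1/2$. Thus $(w\cdot\E\widetilde S_k)^2\le\frac12\E(w\cdot S_k)^2$ for real $w$. Summing over $k$ proves (3).
\end{proof}

\subsection{A local limit theorem conditioned on the outcome}
Define
\begin{equation}\label{eq:Psi}
\Psi(z,y)\coloneqq e^{z\cdot bu-\|bu\|^2/2}\;\gamma_{\bar\K}\big(Y-y-a^T(z-bu)\big).
\end{equation}
The next lemma holds at the resolution $h$, which is of order $m^{-1/2}\sqrt{\log m}$ at bounded depth. This is what allows us to reach $t=\infty$ with no loss in the rate.

\begin{lem}\label{lem:llt}
For every $y\in B_R$ we have $\E e^{2u\cdot G}\le e^{C\cN R^2}$ and
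\begin{align}
\big|\E\,p_t(\Theta,y)-\gamma_{\K_0}(y-Y)\big|&\le CD^4\tau R^2,\label{eq:llt1}\\
\E\,\big|\E[p_t(\Theta,y)\,|\,z]-\Psi(z,y)\big|&\le CD^4\tau R^2.\label{eq:llt2}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: Laplace transforms.} Let $\xi\in\R^n$ with $\|\xi\|\le1/h$, and put $w=(\ii\xi,u)\in\CC^{2n}$. Let $\Xi_1,\dots,\Xi_m$ be complex random variables that are independent of $z$, have property (2) of Lemma~\ref{lem:gauge}, and satisfy
\[
|\Xi_k|\le\beta\coloneqq\frac{C(\|\xi\|+\cN R)}N .
\]
This bound holds for $\Xi_k=w\cdot\widetilde S_k$, because $|\Delta f_k|\le4\cN$. By \eqref{eq:tau} and \eqref{eq:Rh}, $D\beta\le C/R+CD^2\tau R\le1/30$. We apply Lemma~\ref{lem:cluster} with $M_\alpha=\E\prod_k(z_k\Xi_k/\beta)^{\alpha_k}$, $\zeta_k=\beta$, $d=D$ and $p=4$. The series is even in every variable $\zeta_k$, and so is its logarithm. Hence
\begin{equation}\label{eq:laplace}
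\E\exp\sum_kz_k\Xi_k=\exp\Big(\frac12\sum_k\E\,\Xi_k^2+\vartheta\Big),\qquad|\vartheta|\le\delta(\xi)\coloneqq CD^3\tau^2(\|\xi\|+\cN R)^4 .
\end{equation}
For $\|\xi\|\le1/h$ we have
\begin{equation}\label{eq:delta}
\delta(\xi)\le\frac{C\|\xi\|^2}{R^2}+1\le\frac\lambda8\|\xi\|^2+1,\qquad\sqrt{\delta(\xi)}\le CD^4\tau R^2(1+\|\xi\|^2).
\end{equation}
Taking $\xi=0$ and $\Xi_k=2w\cdot\widetilde S_k$, and using \eqref{eq:u}, we get the bound on $\E e^{2u\cdot G}$.

\emph{Step 2: proof of \eqref{eq:llt1}.} By Fourier inversion,
\begin{equation}\label{eq:fourier}
p_t(\Theta,y)=\int\hat\varphi(h\xi)\,e^{\ii\xi\cdot(e^{-tK}y-Y)-\frac12u^TK^{(2)}u}\;e^{w\cdot S}\,\frac{\de\xi}{(2\pi)^n}.
\end{equation}
By \eqref{eq:laplace} with $\Xi_k=w\cdot\widetilde S_k$,
\[
\E e^{w\cdot S}=\exp\big(-\tfrac12\xi^T\K_0\xi+\ii\xi^TKu+\tfrac12u^TK^{(2)}u+\vartheta\big).
\]
By \eqref{eq:u}, the expectation of the integrand in \eqref{eq:fourier} is $\hat\varphi(h\xi)e^\vartheta e^{\ii\xi\cdot(y-Y)-\xi^T\K_0\xi/2}$. Now $|e^\vartheta-1|\le\sqrt\delta\,e^{2\delta}$ and $|\hat\varphi(h\xi)-1|\le Ch\|\xi\|$. Integrating with the help of \eqref{eq:delta} and $\K_0\ge\lambda\id$ gives \eqref{eq:llt1}.

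\emph{Step 3: two replicas.} Let $\mathring S_k=\widetilde S_k-\E\widetilde S_k$. By Lemma~\ref{lem:gauge},
\[
\E[e^{w\cdot S}|z]=e^{z\cdot(\ii a\xi+bu)}\,\mathcal E(z),\qquad\mathcal E(z)\coloneqq\E\Big[\exp\sum_kz_k\,w\cdot\mathring S_k\,\Big|\,z\Big].
\]
We compare $\mathcal E(z)$ with $\mathcal E_0=e^{w^T\bar\Sigma w/2}$. Let $(\mathring S'_k)$ be a copy of $(\mathring S_k)$, independent of everything else. Then
\[
\E\big[e^{z\cdot bu}|\mathcal E(z)|^2\big]=\E\exp\sum_kz_k\big((bu)_k+w\cdot\mathring S_k+\bar w\cdot\mathring S'_k\big).
\]
The three summands in the parenthesis are independent, and the last two are centered. By \eqref{eq:laplace}, this expectation equals $e^{\|bu\|^2/2}|\mathcal E_0|^2e^\vartheta$ with $|\vartheta|\le\delta(\xi)$. Dropping one or both of the centered summands, we obtain the same expression for
\[
\overline{\mathcal E_0}\,\E\big[e^{z\cdot bu}\mathcal E(z)\big]\qquad\text{and}\qquad|\mathcal E_0|^2\,\E e^{z\cdot bu},
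\]
each with its own $\vartheta$. The leading terms cancel when we expand the square, so
\[
\E\big[e^{z\cdot bu}|\mathcal E(z)-\mathcal E_0|^2\big]\le4\delta e^\delta\,e^{\|bu\|^2/2}|\mathcal E_0|^2 .
\]
We have $\E e^{z\cdot bu}\le e^{\|bu\|^2/2}$ and $e^{\|bu\|^2/2}|\mathcal E_0|=\exp(\frac12u^TK^{(2)}u-\frac12\xi^T\bar\K\xi)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:replica}
\E\Big|\E[e^{w\cdot S}|z]-e^{z\cdot(\ii a\xi+bu)}\mathcal E_0\Big|\le2\sqrt\delta\,e^{\delta/2}\exp\Big(\tfrac12u^TK^{(2)}u-\tfrac12\xi^T\bar\K\xi\Big).
\end{equation}

\emph{Step 4: proof of \eqref{eq:llt2}.} Condition \eqref{eq:fourier} on $z$. First replace $\E[e^{w\cdot S}|z]$ with $e^{z\cdot(\ii a\xi+bu)}\mathcal E_0$. By \eqref{eq:replica}, \eqref{eq:delta} and $\bar\K\ge\lambda\id/2$, this costs $CD^4\tau R^2$ in $L^1$. Then replace $\hat\varphi(h\xi)$ with $1$ on all of $\R^n$, which costs $Ch$. By \eqref{eq:u}, what remains is
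\[
e^{z\cdot bu-\|bu\|^2/2}\int e^{\ii\xi\cdot(y-Y+a^T(z-bu))-\frac12\xi^T\bar\K\xi}\,\frac{\de\xi}{(2\pi)^n}=\Psi(z,y).\qedhere
\]
\end{proof}

\subsection{The law of the trained parameters}\label{sub:param}
The idea is to express the initial point as a function of the final point and of the initial residual, and to change variables. At $t=\infty$ these are the normal coordinates of Weyl's tube formula \cite{weyl}. The determinant that appears is the one of nonlinear Cameron--Martin formulas \cite{ramer}.

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Let $\mathcal A\subset\mathscr P$ be the event of Lemma~\ref{lem:conc} with $C_1R$ in place of $R$. We have $\|\varphi_h\|_\infty\le Cm^{n/2}$ by \eqref{eq:tau}. The Cauchy--Schwarz inequality and Lemma~\ref{lem:llt} then give, for a large enough constant $C_1$,
\begin{equation}\label{eq:bad}
\int_{\mathcal A^c\times B_R}p_t\,\de\Theta\,\de y\le CR^nm^{n/2}\,e^{C\cN R^2-C_1^2\cN R^2/2}\le\frac1m .
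\end{equation}
By \eqref{eq:llt1} and \eqref{eq:tail},
\begin{equation}\label{eq:mass}
\int_{\mathscr P\times B_R}p_t\,\de\Theta\,\de y=1+O(\varepsilon_1).
\end{equation}
On $\mathcal A$, the bounds \eqref{eq:ball} hold with $\kappa=Ch$. Define the smooth map
\[
\Lambda:\mathscr P\times\R^n\to\mathscr P\times\R^n,\qquad
\Lambda(\Theta,y)=\big(\Theta-J(\Theta)^TA_ty,\ \ F(\Theta)+e^{-tK}y-Y\big).
\]

\emph{Step 1: $\Lambda$ is injective on $\mathcal A\times B_R$.} Suppose that $(\Theta,y)$ and $(\Theta',y')$ have the same image, and write $J=J(\Theta)$, $J'=J(\Theta')$. For suitable lifts, $\eta\coloneqq\Theta'-\Theta=J'^TA_ty'-J^TA_ty$, and so $\|\eta\|\le CR$. By \eqref{eq:hess},
\[
\eta=J^TA_t(y'-y)+O\big(\kappa\|\eta\|/\sqrt{\cN}\big),
\]
whence $\|\eta\|\le C\|y'-y\|$. The equality of the second components, with \eqref{eq:ball} and \eqref{eq:u}, gives
\[
0=J\eta+O(\kappa\|\eta\|)+e^{-tK}(y'-y)=y'-y+O(\kappa\|y'-y\|).
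\]
Hence $y'=y$ and $\eta=0$.

\emph{Step 2: the Jacobian.} Let $(\Theta,y)\in\mathcal A\times B_R$ and $H=\sum_ju_j\nabla^2F_j(\Theta)$. By \eqref{eq:hess}, $\|H\|\le C\kappa/\sqrt{\cN}$. The Schur complement formula gives
\[
\det\nabla\Lambda=\det\begin{pmatrix}\id-H&-J^TA_t\\J&e^{-tK}\end{pmatrix}
=\det(\id-H)\,\det\big(e^{-tK}+J(\id-H)^{-1}J^TA_t\big).
\]
The last matrix has size $n$ and equals $\id+O(\kappa)$. For the first factor, note that $\tr H=-u\cdot G$ and that $\tr H^2=u^T\hat K^{(2)}_\Theta u=u^TK^{(2)}u+O(D^3\tau R^3)$. By \eqref{eq:u},
\[
\log\det(\id-H)=-\tr H-\tfrac12\tr H^2+O(\|H\|\tr H^2)=u\cdot G-\tfrac12u^TK^{(2)}u+O(D^3\tau R^3).
\]
Let $\nu$ be the measure on $\mathcal A\times B_R$ with density $|\det\nabla\Lambda|\,\varphi_h(F(\Theta)+e^{-tK}y-Y)$. We have shown that this density is $(1+O(\varepsilon_1))p_t$. By \eqref{eq:bad} and \eqref{eq:mass}, $\nu$ has mass $1+O(\varepsilon_1)$, and its $\Theta$-marginal is within $C\varepsilon_1$ of $\pi_t$ in total variation. By Step 1 and the change of variables formula, the image of $\nu$ under $\Lambda$ is the restriction of the probability measure $\de\Theta_0\,\varphi_h(\zeta)\,\de\zeta$ to $\Lambda(\mathcal A\times B_R)$.

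\emph{Step 3: the flow returns close to $\Theta$.} Let $(\Theta,y)\in\mathcal A\times B_R$ and $(\Theta_0,\zeta)=\Lambda(\Theta,y)$. Let $\Theta_t$ be the gradient flow started at $\Theta_0$. Since $\|\Theta_0-\Theta\|\le CR$, \eqref{eq:ball} gives $\|\hat K_{\Theta_0}-K\|\le C\kappa$ and $F(\Theta_0)=F(\Theta)-Ku+O(\kappa R)$. By \eqref{eq:u},
\[
Y-F(\Theta_0)=y-\zeta+O(\kappa R).
\]
If $\|\zeta\|\le1$, we apply Lemma~\ref{lem:lazy} with $CR$ and $C\kappa$, and then \eqref{eq:ball}:
\[
\Theta_t=\Theta_0+J(\Theta_0)^TA_t(y-\zeta)+O\big(\sqrt{\cN}\kappa R\big)=\Theta+O\big(\sqrt{\cN}\kappa R+\|\zeta\|\big).
\]
Hence $\min\{1,\dist(\Theta_t,\Theta)\}\le C(\varepsilon_1+\|\zeta\|)$ for every value of $\zeta$. Moreover $\int\|\zeta\|\,\de\nu\le Ch$ by Step 2.

Under the normalization of $\nu$, the pair $(\Theta_t,\Theta)$ is thus a coupling of cost at most $C\varepsilon_1$. By Step 2, its marginals are within $C\varepsilon_1$ in total variation of the true law of $\Theta_t$ and of $\pi_t$. Since $\de_{\rm W}^{(1)}$ is bounded by the total variation distance, the theorem follows.
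\end{proof}

\subsection{The Gibbs state}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
We first identify the integral of $\Psi$. Let $Z$ be a standard Gaussian vector in $\R^m$. Let $Z'$ be an independent centered Gaussian vector with covariance $\bar\K$, which is positive definite by Lemma~\ref{lem:gauge}. Set
\[
\tilde y=Y-a^TZ-Z',\qquad Z_t=Z+bA_t\tilde y .
\]
Then $\operatorname{Cov}(\tilde y)=\K_0$ and $\operatorname{Cov}(Z,\tilde y)=-a$. So $Z_t$ has mean $\mathsf m_t$ and covariance $\mathsf C_t$. The affine map $(Z,Z')\mapsto(Z_t,\tilde y)$ preserves volume, and by \eqref{eq:Psi} the pair $(Z_t,\tilde y)$ has density $\gamma_{\id_m}(z)\Psi(z,y)$. Therefore $\mathsf C_t$ is positive definite and
\[
\Psi(z)\coloneqq\int_{\R^n}\Psi(z,y)\,\de y=\frac{\gamma_{\mathsf C_t}(z-\mathsf m_t)}{\gamma_{\id_m}(z)} .
\]
The denominator is constant on the hypercube. Hence $\Psi(z)$ is proportional to $\bra z\omega_t\ket z$.

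Next we bound the contribution of $\|y\|>R$. For all $s,v\in\R^n$ we have $\gamma_{\bar\K}(v)\le\gamma_{\bar\K}(0)\exp(s\cdot v+\frac12s^T\bar\K s)$. For uniform $z$ we have $\E e^{z\cdot(bu-as)}\le e^{\|bu-as\|^2/2}$. When we insert both bounds in \eqref{eq:Psi}, all the terms containing $bu$ cancel, and
\[
\E\Psi(z,y)\le\gamma_{\bar\K}(0)\inf_s\exp\big(s\cdot(Y-y)+\tfrac12s^T\K_0s\big)\le2^{n/2}\gamma_{\K_0}(y-Y).
\]
By \eqref{eq:tail}, the region $\|y\|>R$ contributes at most $C/m$ to $\E\Psi(z)$.

Now let $\tilde\rho=\int_{\mathscr P\times B_R}\rho(\Theta,x)\,p_t(\Theta,y)\,\de\Theta\,\de y$. Theorem~\ref{thm:param}, \eqref{eq:lip} and \eqref{eq:mass} give
\[
\|\E\rho(\Theta_t,x)-\tilde\rho\|_1\le CD\varepsilon_1 .
\]
Since $z$ is uniform, Bayes' rule gives $\bra z\tilde\rho\ket z=2^{-m}\int_{B_R}\E[p_t(\Theta,y)|z]\,\de y$. Integrating \eqref{eq:llt2} over $B_R$, we conclude that
\[
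\sum_z\big|\bra z\E\rho(\Theta_t,x)\ket z-2^{-m}\Psi(z)\big|\le CD\varepsilon_1\le C\varepsilon(\log m)^{n/2+1}.
\]
Normalizing $2^{-m}\Psi$ at most doubles this error, which proves \eqref{eq:main2}.

Finally, assume A\ref{A5}, and let $e^{-\ii\theta'P'}e^{-\ii\theta P}$ be the last two gates on qubit $k$. Up to phases, the maps
\[
(\theta,\theta')\mapsto(\theta,\theta'+\pi/2),\qquad(\theta,\theta')\mapsto(\theta+\pi/2,-\theta')
\]
multiply the output by $P'$ and by $P$, respectively. One of $P$, $P'$, $PP'$ is proportional to $\sigma^z$. Hence some isometry of $\mathscr P$ conjugates $\rho$ by $\sigma^z_k$ for every input. It preserves the loss and the uniform measure, and so it preserves the law of $\Theta_t$. Thus $\E\rho(\Theta_t,x)$ commutes with every $\sigma^z_k$. It is therefore diagonal, and the left-hand side of \eqref{eq:main2} is the trace norm.
\end{proof}

\section{Conclusions}\label{sec:concl}

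We have determined in trace norm the state prepared by a trained wide quantum neural network. For an observer who knows the initialization, training displaces $n$ bosonic modes, with amplitudes fixed by the geometric kernel (Theorem~\ref{thm:coherent}). For an observer who does not, training turns the maximally mixed state into a mean-field Gibbs state (Theorem~\ref{thm:gibbs}). The two observers learn different things. If $Q_x$ is bounded below, every change of the labels of order one is visible to the first observer at the single input $x$. In a homogeneous network, the second sees the labels only through the prediction $\mu_t(x)$.

Our results leave the following questions open.
\begin{itemize}
\item Theorem~\ref{thm:gibbs} concerns one copy of the state. Theorem~\ref{thm:param} reduces the case of several copies to an explicit integral, but we have not identified its limit, because Lemma~\ref{lem:gauge} does not extend to several outcomes.
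\item Our constants depend on $n$. It would be interesting to know how many modes the bosonic description can support.
\item We do not know the optimal rate in Theorem~\ref{thm:coherent} when $Q_x$ is singular, nor whether the rate in Theorem~\ref{thm:gibbs} is optimal.
\end{itemize}

\appendix

\section{A solvable example and the optimality of the rate}\label{app}

Take $L=3$, with generators $\sigma^z,\sigma^y,\sigma^z$ on every qubit. Let $V_1(x)=(e^{-\ii x\sigma^y})^{\otimes m}$, $V_2=V_3=\id$ and $\cO_k=\sigma^z_k$. This network is homogeneous and satisfies A\ref{A5}. If $\theta_k$ is the middle angle of qubit $k$, then
\[
f(\Theta,x)=\sqrt{\frac2m}\sum_k\cos(2\theta_k+2x),\qquad K(x,x')=4\K_0(x,x')=4\cos2(x-x'),\qquad v(x)=1 .
\]
Only the middle angles move, and the corresponding block of $g$ is the identity. Hence $Q_x=K$.

\subsection{The two observers}
Take the training inputs $0$ and $\pi/4$, with labels $y^{(1)},y^{(2)}\in\{\pm1\}$, so that $K=4\id$. At $x=0$ and $t=\infty$, \eqref{eq:cw} reads
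\[
\omega_\infty\propto\exp\big(y^{(1)}\cO/N-(\cO/N)^2/4\big),
\]
which does not depend on $y^{(2)}$. By \eqref{eq:fid}, however, the two states obtained for $y^{(2)}=\pm1$ from the same initialization have fidelity $e^{-1}+o(1)$ with high probability. Suppose that $y^{(1)}$ is known and $y^{(2)}$ is uniform. By Helstrom's formula, the best probability of guessing $y^{(2)}$ from one copy tends to $\frac12(1+\sqrt{1-e^{-1}})\approx0.90$ if the initialization is known, and to $\frac12$ if it is not.

\subsection{Optimality of the rate}
Take the single training input $0$, $x=0$ and $Y=F(\Theta_0)+1$. This label is admissible in Theorem~\ref{thm:coherent}. The coherent states for $t=0$ and $t=\infty$ have fidelity $e^{-1/4}$. We compute the true fidelity, writing $O_P$ for bounds in probability.

We have $\hat K_\Theta=4-\frac4m\sum_k\cos4\theta_k$. By the proof of Lemma~\ref{lem:lazy}, with probability tending to one the loss tends to zero and $3\le\hat K\le5$ along the flow. Parametrize the trajectory by $s=F(\Theta)-F(\Theta_0)\in[0,1]$. Then $\Theta'(s)=\nabla F/\hat K$, so every angle moves by $O(m^{-1/2})$, and
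\[
\frac{\de\hat K}{\de s}=-\frac{32}{mN\hat K}\sum_k\sin4\theta_k\sin2\theta_k .
\]
At $s=0$ the sum has independent centered terms, and along the flow it changes by $O(\sqrt m)$. So $\de\hat K/\de s=O_P(1/m)$ uniformly in $s$. It follows that
\[
\|\Theta'(s)\|^2=\frac1{\hat K_{\Theta_0}}+O_P(1/m),\qquad\|\Theta'(s)-\Theta'(s')\|^2=O_P(1/m),
\]
where the second bound also uses \eqref{eq:hess}. Polarizing and integrating over $s$ and $s'$, we get $\|\Theta_\infty-\Theta_0\|^2=1/\hat K_{\Theta_0}+O_P(1/m)$. The fidelity is therefore
\[
\prod_k\cos^2\big(\theta_k(\infty)-\theta_k(0)\big)=e^{-1/\hat K_{\Theta_0}}+O_P(1/m).
\]
By the central limit theorem, $\sqrt m(\hat K_{\Theta_0}-4)$ tends to a Gaussian variable of variance $8$. Hence the fidelity differs from $e^{-1/4}$ by at least $cm^{-1/2}$ with probability at least $1/2$, for large $m$. Since isometries preserve fidelity, no isometry can achieve an error $o(m^{-1/2})$ in \eqref{eq:main1}.

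\begin{thebibliography}{99}
\bibitem{biamonte} J. Biamonte, P. Wittek, N. Pancotti, P. Rebentrost, N. Wiebe and S. Lloyd. Quantum machine learning. \emph{Nature} 549, 195--202 (2017).
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS} (2018).
\bibitem{lee} J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS} (2019).
\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS} (2019).
\bibitem{abedi} E. Abedi, S. Beigi and L. Taghavi. Quantum lazy training. \emph{Quantum} 7, 989 (2023).
\bibitem{girardi} F. Girardi and G. De Palma. Trained quantum neural networks are Gaussian processes. \emph{Commun. Math. Phys.} 406 (2025). arXiv:2402.08726.
\bibitem{source} A. Melchor Hernandez, F. Girardi, D. Pastorello and G. De Palma. Quantitative convergence of trained quantum neural networks to a Gaussian process. arXiv:2412.03182 (2024).
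\bibitem{ntk} A. Melchor Hernandez, D. Pastorello and G. De Palma. Efficient classical computation of the neural tangent kernel of quantum neural networks. \emph{Quantum} 10 (2026).
\bibitem{pinn} A. Melchor Hernandez and G. De Palma. Lazy training of quantum physics informed neural networks. arXiv:2609.19239 (2026).
\bibitem{garcia} D. Garc\'ia-Mart\'in, M. Larocca and M. Cerezo. Quantum neural networks form Gaussian processes. \emph{Nature Physics} (2025).
\bibitem{gutakahn} M. Gu\c t\u a and J. Kahn. Local asymptotic normality for qubit states. \emph{Phys. Rev. A} 73, 052108 (2006).
\bibitem{butucea} C. Butucea, M. Gu\c t\u a and M. Nussbaum. Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. \emph{Ann. Statist.} 46, 3676--3706 (2018).
\bibitem{kiukas} M. Gu\c t\u a and J. Kiukas. Equivalence classes and local asymptotic normality in system identification for quantum Markov chains. \emph{Commun. Math. Phys.} 335, 1397--1428 (2015).
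\bibitem{haug} T. Haug and M. S. Kim. Optimal training of variational quantum algorithms without barren plateaus. arXiv:2104.14543 (2021).
\bibitem{provost} J.-P. Provost and G. Vall\'ee. Riemannian structure on manifolds of quantum states. \emph{Commun. Math. Phys.} 76, 289--301 (1980).
\bibitem{bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 187--214 (1961).
\bibitem{kp} R. Koteck\'y and D. Preiss. Cluster expansion for abstract polymer models. \emph{Commun. Math. Phys.} 103, 491--498 (1986).
\bibitem{bgm} S. Bravyi, D. Gosset and R. Movassagh. Classical algorithms for quantum mean values. \emph{Nature Physics} 17, 337--341 (2021).
\bibitem{mann} R. L. Mann and R. M. Minko. Algorithmic cluster expansions for quantum problems. \emph{PRX Quantum} 5, 010305 (2024).
\bibitem{ueltschi} D. Ueltschi. Cluster expansions and correlation functions. \emph{Moscow Math. J.} 4, 511--522 (2004).
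\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press (1989).
\bibitem{liu} C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS} (2020).
\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{ICML} (2019).
\bibitem{nishimori} H. Nishimori. \emph{Statistical Physics of Spin Glasses and Information Processing}. Oxford University Press (2001).
\bibitem{weyl} H. Weyl. On the volume of tubes. \emph{Amer. J. Math.} 61, 461--472 (1939).
\bibitem{ramer} R. Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.} 15, 166--187 (1974).
\end{thebibliography}

\end{document}
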